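# Tight Limits on Timing Tests for Influence in Bounded-Degree Networks with Bounded Confounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The shuffle test of Anagnostopoulos, Kumar and Mahdian separates social influence from other sources of correlation. It assumes that, without influence, all adopters draw their adoption times from one distribution. We ask how far this assumption can be relaxed. We let hidden factors give each adopter a different distribution, provided that any two agree within a factor $1+\delta$.

We work in the continuous-time influence model, with bounded degrees and a fixed baseline rate. For fixed $\delta\in(0,1]$, we determine up to constant factors the smallest influence coefficient that any test can detect. It is $\min_j \delta^{j+1}/\ln^j(1+N_j)$, where $N_j$ counts certain asymmetric sets of $j+1$ users, provided that the total number of such sets tends to infinity. On a directed path of $n$ users this is $\delta^2/\ln n$, whereas any coefficient much larger than $n^{-1/2}$ is detectable when $\delta=0$.

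If ties are symmetric and the log-rate is linear in the number of active friends, a constant amount of influence can be imitated exactly, however large the network. On networks with polynomially many asymmetric sets, the largest $\delta$ against which a fixed amount of influence can be detected is polylogarithmic in $n$.

**Keywords:** Social influence, Social networks, Confounding, Shuffle test, Lower bounds

## 1. INTRODUCTION

Friends often adopt the same products and habits. They may influence each other, or they may share traits and surroundings that the analyst cannot see. Online systems record when each user acts, and it is natural to hope that these time stamps can tell the two explanations apart.

Anagnostopoulos, Kumar and Mahdian [1] made this hope precise. In their *correlation model*, hidden factors decide who adopts in an arbitrary way, but the adopters' times are i.i.d. They showed that their *shuffle test* reports no influence in this model when degrees are bounded. They also asked under what conditions time stamps suffice to recognize influence, and what can be done when all ties are symmetric. The i.i.d. assumption is demanding, since a factor that affects whether a user adopts will usually have some effect on when.

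Later work has treated stronger confounding in several ways. Shalizi and Thomas [10] showed that unrestricted latent homophily is generically confounded with contagion. Ver Steeg and Galstyan [14] obtained tests that allow arbitrary hidden traits, assuming that each user otherwise follows a time-homogeneous Markov chain. Starck [11] identifies peer effects in irreversible decisions under an unconfoundedness condition. VanderWeele [12] and Clark [2] bound the strength of confounding, in the tradition of Rosenbaum [9]. They discount the observed association by a bias factor that does not shrink as the network grows.

Related questions arise for point processes. Mossel and Sridhar [6] detect excitation despite time-varying baselines by counting ordered pairs and triples of events in short windows. Exact imitation of contagion by heterogeneity goes back to Feller [4], and [15] gives recent results for Hawkes processes. To our knowledge, no earlier work determines how much influence is needed to overcome a given amount of confounding in adoption times.

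**Our contributions.** We allow the time distributions of different adopters to differ by a factor $1+\delta$, and otherwise to depend on hidden factors in any way. On networks of bounded degree we prove the following.

- For fixed $\delta\in(0,1]$, the detection threshold is given by an explicit count of small asymmetric sets, which we call witnesses, whenever their number tends to infinity (Theorem 1). The lower bound applies to all tests, including those that use edge directions.
- Without witnesses, a constant amount of influence can be imitated exactly (Theorem 2). The same is true on every network in the discrete model of [1] with a fixed number of time steps (Theorem 9).
- Any fixed amount of influence is hidden by some polylogarithmic $\delta$ (Theorem 6).
- A test that uses only the order of the adoptions attains the threshold (Theorem 10). As the number of witnesses grows, it detects every fixed positive amount of influence against every fixed $\delta$.

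The logarithms come from a classical fact: the comparison $\mathbf 1(s<t)$ on $m$ points has tensor norm of order $\log m$ [5, 13]. Our lower bounds turn decompositions of this function into confounders. They use auxiliary variables as in [3], and prefix hashing as in protocols for comparing numbers [7]. Our test multiplies ternary analogues of the dyadic shifts that model the Hilbert transform [8]. All proofs are self-contained.

**Organization.** Section 2 defines the models, and Section 3 states the threshold. Section 4 proves the lower bounds. Section 5 presents and analyzes the test, and Section 6 lists open questions.

## 2. MODELS OF SOCIAL CORRELATION

Let $G=(V,E)$ be a known directed graph on $n$ nodes, without loops, with indegrees and outdegrees at most $d$. The set $\partial v$ of *contacts* of $v$ consists of the nodes with an edge to $v$. We observe the activation times $t_v\in[0,1]\cup\{\infty\}$, and we write $W=\{v:t_v\le1\}$ for the active set.

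**Influence.** All nodes start inactive. An inactive node with $a$ active contacts becomes active at rate
$$\lambda(a)=e^{\beta+\alpha\varphi(a)},\qquad 0\le\alpha\le A,$$
where $\varphi$ is a fixed function with $\varphi(0)=0$. We denote the law of the times by $P_\alpha$. This is the continuous-time form of the logistic model of [1], whose main choice is $\varphi(a)=\ln(a+1)$ and whose alternative choice is $\varphi(a)=a$.

**Confounding.** First $W$ and a hidden variable $X$ are drawn from an arbitrary joint distribution, which may depend on $G$. Given $(W,X)$, the times of the nodes $v\in W$ are independent. Their laws $\mu_v$ on $[0,1]$ may depend on $(W,X)$, and satisfy
$$\mu_u\le(1+\delta)\mu_v\qquad\text{for all }u,v\in W.$$
We write $\mathcal C_\delta$ for the set of laws of $(t_v)_{v\in V}$ obtained in this way. No user reacts to another in such a model. The correlation model of [1] has $\delta=0$.

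**Conventions.** The letters $c$ and $C$ denote positive constants that depend only on $d,\varphi,\beta,A$ and may change from line to line. The constants in $O(\cdot)$ have the same dependence. If some $Q\in\mathcal C_\delta$ is within total variation distance $\eta$ of $P_\alpha$, then the two worst-case error probabilities of any test of $\mathcal C_\delta$ against $P_\alpha$ sum to at least $1-\eta$.

## 3. METHODOLOGY

### 3.1 Measuring asymmetry

For a set $S$ of at least two nodes, let
$$F(S)=\{v\in S: S\setminus\{v\}\subseteq\partial v\}$$
be the members that follow all the other members. Let $\Delta_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\varphi(i)$ be the $j$th difference of $\varphi$ at zero. A set $S$ of $j+1$ nodes is a *witness of order $j$* if
$$\emptyset\ne F(S)\ne S\qquad\text{and}\qquad\Delta_j\neq0 .$$
Necessarily $j\le d$, and each node lies in at most $C$ witnesses. Let $N_j$ be the number of witnesses of order $j$, and put
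$$\Lambda=\max_{1\le j\le d}\frac{\ln^j(1+N_j)}{\delta^{j+1}}.$$

**THEOREM 1.** *Fix $\delta\in(0,1]$ and a sequence of graphs with degrees at most $d$ whose number of witnesses tends to infinity. Let $\alpha$ vary along the sequence.*

1. *If $\alpha\le c/\Lambda$, the error probabilities of every test of $\mathcal C_\delta$ against $P_\alpha$ sum to at least $1-o(1)$.*
2. *If $C/\Lambda\le\alpha\le A$, there is a test for which both error probabilities tend to zero, uniformly over $\mathcal C_\delta$.*

*The constants depend neither on $\delta$ nor on the sequence.*

PROOF. We have $\Lambda\to\infty$, so eventually $\Lambda\ge\delta^{-d-1}$, and the first part follows from Theorem 2. The order $j$ that attains the maximum has $N_j\to\infty$, so the second part follows from Theorem 10. □

We give three examples.

*The logarithmic response.* For $\varphi(a)=\ln(a+1)$ we have
$$\Delta_j=(-1)^{j-1}\int_0^\infty e^{-s}(1-e^{-s})^j\,\frac{ds}s\ne0 .$$
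Suppose that a constant fraction of the nodes $v$ have $d$ contacts and that, for these nodes, $\{v\}\cup\partial v$ is not a clique of mutual ties. Then the threshold has order $\delta^{d+1}/\ln^dn$. This includes networks in which every tie is symmetric.

*The linear response.* For $\varphi(a)=a$ only $\Delta_1$ is nonzero, so the witnesses are the unreciprocated edges. The threshold has order $\delta^2/\ln N_1$ as $N_1\to\infty$. A symmetric network has no witnesses at all. The two responses, which behaved alike in the experiments of [1], therefore differ sharply here.

*The directed path.* For this example of [1] we have $d=1$, and the threshold has order $\delta^2/\ln n$. For comparison, take $\delta=0$ and consider an interior edge whose ends are active, with no other active node within distance two. By (1) below, the odds that its tail acts first are exactly $e^{\alpha\varphi(1)}$ under influence. Under $\mathcal C_0$ they are even, with ties broken at random. Under influence there are $\Theta(n)$ such edges with high probability, and they are independent given $W$ (see the proof of Lemma 12). A sign test then detects any $\alpha\gg n^{-1/2}$.

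### 3.2 The likelihood

Let $a_v(s)=|\{u\in\partial v:t_u<s\}|$. Under $P_\alpha$, the density of the active times given $W$ is
$$p_W(t)\ \propto\ \prod_{v\in W}\lambda(a_v(t_v))\cdot\exp\Big(-\sum_{v\in V}\int_0^{\min(t_v,1)}\lambda(a_v(s))\,ds\Big).\tag{1}$$
Newton's formula $\varphi(a)=\sum_{j\ge1}\Delta_j\binom aj$ gives
$$\varphi(a_v(s))=\sum_{\emptyset\ne U\subseteq\partial v}\Delta_{|U|}\prod_{u\in U}\mathbf 1(t_u<s).$$
The function $\lambda(a_v(s))-e^\beta$ has an expansion of the same form, with coefficients $O(\alpha)$. Define
$$I_S=\sum_{v\in F(S)}\ \prod_{u\in S\setminus\{v\}}\mathbf 1(t_u<t_v),\qquad J_{v,U}=\int_0^1\mathbf 1(t_v>s)\prod_{u\in U}\mathbf 1(t_u<s)\,ds .$$
Thus $I_S$ indicates that the last member of $S$ to act belongs to $F(S)$. It is constant almost everywhere if $F(S)$ is empty or equal to $S$. Substituting in (1), we obtain
$$\ln p_W=\text{const}-e^\beta\sum_{v\in W}t_v+\alpha\sum_{\text{witnesses }S\subseteq W}\Delta_{|S|-1}I_S+\sum_{v\in V}\ \sum_{\emptyset\ne U\subseteq\partial v\cap W}b_{|U|}J_{v,U},\tag{2}$$
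where $|b_i|\le C\alpha$. We call the terms of the last two sums *witness terms* and *exposure terms*. Each involves at most $d+1$ times, and each time occurs in at most $C$ terms.

## 4. LOWER BOUNDS

We will write a slight modification of (2) as a mixture of nearly identical product laws. We measure a function of the variables $(t_v)_{v\in S}$ in three ways. Below, $\omega$ is an auxiliary random variable, and all functions are jointly measurable.

- A function has *size* at most $r$ if it equals $r\,\mathrm E_\omega\prod_v g_v(\omega,t_v)$ with $|g_v|\le1$.
- It has *weight* at most $r$ if it has such a representation with $0\le g_v\le1$.
- It has *cost* at most $\theta$ if it equals $\mathrm E_\omega\prod_vh_v(\omega,t_v)$, where $h_v>0$ and $h_v(\omega,s)\le e^\theta h_v(\omega,t)$ for all $\omega,s,t$.

Size and weight are subadditive, also over countable sums, since $\omega$ can choose a summand with probability proportional to its $r$. Taking independent auxiliary variables shows that they are submultiplicative, and that the cost of a product is at most the sum of the costs. A positive constant factor does not change the cost.

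By its definition, $J_{v,U}$ has size at most 1. For $L$-bit integers $x,y$, with the most significant bit first and with prefixes $x_{<\ell},y_{<\ell}$, we have
$$\mathbf 1(x<y)=\sum_{\ell=1}^L\mathbf 1(x_{<\ell}=y_{<\ell})(1-x_\ell)y_\ell.\tag{3}$$
If $\xi$ assigns independent uniform signs to strings, then $\mathbf 1(x_{<\ell}=y_{<\ell})=\mathrm E\,\xi(x_{<\ell})\xi(y_{<\ell})$. Hence (3) has size at most $L$.

Given integers $L_1,\dots,L_d\ge0$ and a witness $S$ of order $j$, let $\tilde I_S$ be $I_S$ evaluated at the integers $\lfloor2^{L_j}t_v\rfloor$. (We ignore the null event $t_v=1$.) The *rounded model* $Q$ draws $W$ as $P_\alpha$ does. It then draws the times from the density $q_W$ obtained from (2) by replacing each $I_S$ with $\tilde I_S$ and normalizing. If there are no witnesses, then $Q=P_\alpha$.

### 4.1 Hiding weak influence

**THEOREM 2.** *Let $\delta\in(0,1]$ and $\alpha\le c/(\Lambda+\delta^{-d-1})$. Then some $Q\in\mathcal C_\delta$ satisfies $d_{\rm TV}(P_\alpha,Q)\le C\sqrt\alpha$. If $G$ has no witnesses and $\alpha\le c\delta^{d+1}$, then $P_\alpha$ itself belongs to $\mathcal C_\delta$.*

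PROOF. Take the rounded model with $L_j=\lceil\log_2(1+N_j)\rceil$. Lemma 3 gives the bound on the distance.

Write $c_0$ for the constant in the hypothesis. A rounded witness term of order $j$ has $j+1$ variables and size at most $C\alpha L_j^j\le Cc_0\delta^{j+1}$. An exposure term has at most $d+1$ variables and size at most $C\alpha\le Cc_0\delta^{d+1}$. For small $c_0$, Lemma 4 shows that the exponential of each term has cost at most $Cc_0^{1/(d+1)}\delta$.

Each time occurs in at most $C$ terms, so we can choose $c_0$ to make the total cost at each node at most $\delta/4$. Apply Lemma 5 for each $W$, with $\rho(t)\propto\exp(-e^\beta t)$. Since $e^{\delta/2}\le1+\delta$, we get $Q\in\mathcal C_\delta$. □

**LEMMA 3.** *The rounded model satisfies $d_{\rm TV}(P_\alpha,Q)^2\le C\alpha\sum_jN_j2^{-L_j}$.*

PROOF. Fix $W$. Under both $p_W$ and $q_W$, the terms involving a given $t_v$ have total absolute value at most $C$. The conditional density of $t_v$ given the other times is therefore at most $C$.

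For a witness $S\subseteq W$ of order $j$, let $E_S$ be the event that two of its members have the same rounded time. This event has probability at most $C2^{-L_j}$ under both laws, and $\tilde I_S=I_S$ outside it. Thus $q_W\propto p_We^D$ with $|D|\le C\alpha\sum_S\mathbf 1(E_S)$, and
$$\mathrm{KL}(p_W\|q_W)+\mathrm{KL}(q_W\|p_W)=\mathrm E_{q_W}D-\mathrm E_{p_W}D\le C\alpha\sum_jN_j2^{-L_j}.$$
Apply Pinsker's inequality and average over $W$. □

**LEMMA 4.** *If $\psi$ has $k$ variables and size at most $r\le2^{-k-1}$, then $e^\psi$ has cost at most $3(2r)^{1/k}$.*

PROOF. By the exponential series, $e^\psi-1$ has size at most $e^r-1\le2r$. Write it as $\theta^k\,\mathrm E\prod_vg_v$ with $\theta=(2r)^{1/k}\le1/2$.

Independently, choose signs $\sigma_v$ uniformly subject to $\prod_v\sigma_v=1$. The product over any nonempty proper subset of the signs has mean zero. Therefore
$$\mathrm E\prod_v(1+\theta\sigma_vg_v)=1+\theta^k\,\mathrm E\prod_vg_v=e^\psi .$$
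The cost is at most $\ln\frac{1+\theta}{1-\theta}\le3\theta$. □

**LEMMA 5.** *Let $\rho$ be a probability density, and let $q\propto\prod_{v\in W}\rho(t_v)\prod_if_i(t)$ be a probability density with finitely many factors $f_i$. Suppose that, for each $v$, the factors involving $t_v$ have total cost at most $\theta$. Then $q$ is a mixture of product laws $\bigotimes_v\mu_v$ with $\mu_u\le e^{2\theta}\mu_v$ for all $u,v$.*

PROOF. Using independent auxiliary variables, write $\prod_if_i=\mathrm E_\omega\prod_vh_v(\omega,t_v)$, where each $h_v(\omega,\cdot)$ varies by a factor of at most $e^\theta$. Put $z_v(\omega)=\int\rho(t)h_v(\omega,t)\,dt$, and let $\mu_v$ have density $\rho h_v/z_v$. This density lies between $e^{-\theta}\rho$ and $e^\theta\rho$. Reweight the law of $\omega$ in proportion to $\prod_vz_v(\omega)$. The resulting mixture of the laws $\bigotimes_v\mu_v$ is $q$. □

### 4.2 Hiding strong influence

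For constant $\alpha$, the rounded witness terms can have large size, and Lemma 4 no longer applies. We use weight instead.

**THEOREM 6.** *For every $\alpha\le A$ and $n\ge3$, there are $\delta\le C\ln^Cn$ and $Q\in\mathcal C_\delta$ with $d_{\rm TV}(P_\alpha,Q)\le C/n$. If $G$ has no witnesses, then $P_\alpha\in\mathcal C_\delta$ for some $\delta\le C$.*

PROOF. Take the rounded model with every $L_j$ equal to $L=\lceil3\log_2n\rceil$. Since $N_j\le Cn$, Lemma 3 bounds the distance by $C/n$.

For an exposure term $\psi$, write $e^\psi=(e^{\psi/K})^K$, where the constant integer $K$ is large enough for Lemma 4 to apply. This gives cost at most $C$. By Lemma 8, the exponential of a rounded witness term has cost at most $C\ln L$. Lemma 5 now gives both claims. □

**LEMMA 7.** *If $\psi$ has $k$ variables and weight at most $R$, where $R\ge1$, then $1+\psi$ has cost at most $\ln(2+2\cdot4^kR)$.*

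PROOF. Write $\psi=R\,\mathrm E\prod_{v\in S}g_v$ with $0\le g_v\le1$. Put $B=4^kR$ and $p=R/B^k$. We define an independent random vector $\xi$. With probability $p$, all its coordinates equal $B$. For each $\sigma\in\{\pm1\}^S$, it equals $\sigma/2$ with probability
$$2^{-k}\Big(1-p\sum_{U\subsetneq S}(2B)^{|U|}\prod_{v\in U}\sigma_v\Big),$$
where the sum includes $U=\emptyset$. These numbers sum to $1-p$. They are nonnegative because $p\,2^k(2B)^{k-1}=1/2$.

For nonempty $U\subsetneq S$ we get $\mathrm E\prod_{v\in U}\xi_v=pB^{|U|}-pB^{|U|}=0$, while $\mathrm E\prod_{v\in S}\xi_v=pB^k=R$. Hence $1+\psi=\mathrm E\prod_v(1+\xi_vg_v)$, and each factor lies in $[1/2,1+B]$. □

**LEMMA 8.** *If a witness $S$ of order $j$ is rounded to $L\ge2$ bits, then $f=\exp(\alpha\Delta_j\tilde I_S)$ has cost at most $C\ln L$.*

PROOF. We first treat one comparison of $L$-bit integers. Let $h$ be a uniformly random map from strings to $\{1,\dots,L+1\}$, and put $e_\ell=(1-x_\ell)y_\ell$. By (3),
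$$\sum_{\ell=1}^L\Big(e_\ell\Pr[h(x_{<\ell})=h(y_{<\ell})]+\frac{1-e_\ell}{L+1}\Big)=\frac L{L+1}\big(1+\mathbf 1(x<y)\big).$$
Summing over the common hash value shows that the probability has weight at most $L+1$. Also $1-e_\ell$ has weight at most 3. So $1+\mathbf 1(x<y)$ has weight at most $CL^2$. The same holds for $1+\mathbf 1(x\ge y)=1+\mathbf 1(y<x+1)$, using $L+1$ bits. Consequently, if $\sigma=\pm1$ records the result of a comparison, both $1+\sigma/3$ and $1-\sigma/3$ have weight at most $CL^2$.

The formula for $\tilde I_S$ expresses $f$ through $r\le(d+1)^2$ such signs, and $|\ln f|\le C$ on all of $\{\pm1\}^r$. Choose a constant integer $K$ such that $\Phi=2f^{1/K}-1$ satisfies $|\Phi-1|\le4^{-r}$ on this cube. In terms of the Fourier coefficients of $\Phi$,
$$\Phi(\sigma)=2^{-r}\sum_{\tau\in\{\pm1\}^r}w(\tau)\prod_{i=1}^r\Big(1+\frac{\tau_i\sigma_i}3\Big),\qquad w(\tau)=\sum_{U\subseteq[r]}3^{|U|}\hat\Phi(U)\prod_{i\in U}\tau_i .$$
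Since $\sum_U3^{|U|}=4^r$, we have $0\le w\le2$. Thus $\Phi$, as a function of the times, has weight at most $CL^{2r}$. By Lemma 7, $f^{1/K}=(1+\Phi)/2$ has cost at most $C\ln L$, and so does its $K$th power. □

### 4.3 Discrete time

Consider now the logistic model of [1] with $T\ge2$ steps. In each step, an inactive node with $a$ previously active contacts activates with odds $\lambda(a)/T$. The factor $1/T$ keeps the total baseline rate fixed. We define $\mathcal C_\delta$ on the time set $\{1,\dots,T\}$ as before.

**THEOREM 9.** *Let $\delta\in(0,1]$ and $\alpha\le c\delta^{d+1}/\ln^dT$. On every graph with degrees at most $d$, the discrete influence model belongs to $\mathcal C_\delta$.*

PROOF. Given $W$, the probability of the times is proportional to
$$\prod_{v\in W}\lambda(a_v(t_v))\ \prod_{v\in V}\ \prod_{s=1}^{\min(t_v,T)}\big(1+\lambda(a_v(s))/T\big)^{-1}.$$
Expand its logarithm by Newton's formula. The first product gives terms $\alpha\Delta_{|U|}\prod_{u\in U}\mathbf 1(t_u<t_v)$. By (3), these have size at most $C\alpha\ln^dT$, with no rounding.

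In the second product, the constant coefficient gives a common truncated geometric law $\rho$. The other coefficients are $O(\alpha/T)$. They multiply the functions $\sum_{s=1}^T\mathbf 1(t_v\ge s)\prod_{u\in U}\mathbf 1(t_u<s)$, which have size at most $T$. Lemmas 4 and 5 hold on a finite time set, and we finish as in Theorem 2. □

## 5. THE CYCLIC TEST

Influence makes the likelihood jump when members of a witness exchange their order, and this jump is visible at every time scale. A confounder has a bounded budget, which it must share among the scales. The test therefore adds evidence from logarithmically many scales.

Fix an order $j$, and put $N=N_j$ and $L=\lfloor\ln N/(20(d+1)^2)\rfloor$. A witness $S$ is *isolated* if $S\subseteq W$ and no other node within distance two of $S$ is active. Distances ignore edge directions. Witnesses are connected, so distinct isolated witnesses are disjoint.

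A *run* of the test takes a family of witnesses of a common order $k$ and proceeds as follows. Choices of sets and members follow a fixed ordering of $V$, and ties between times are broken at random.

1. Keep the isolated witnesses of the family. Let $2M$ be their number, after discarding one if necessary. If $M<\sqrt N$, do not reject.
2. Take one *reference* node from each of the first $M$ sets. Cut time into $m=3^{(k+1)L}$ bins at the empirical quantiles $1/m,\dots,(m-1)/m$ of the reference times. Number the bins in order from zero. The *code* of a node is the number of its bin, written with $(k+1)L$ ternary digits.
3. Define $\chi$ modulo 3 by $\chi(0)=0$ and $\chi(\pm1)=\pm1$. Let $B_i=\{iL+1,\dots,(i+1)L\}$. If codes $x,y$ first differ at a position $\ell\in B_i$, put $K_i(x,y)=3^\ell\chi(y_\ell-x_\ell)$. Otherwise put $K_i(x,y)=0$.
4. Label each of the other $M$ sets as $S=\{u_1,\dots,u_{k+1}\}$, with $u_{k+1}\in F(S)$ and $u_k\notin F(S)$. If $x^i$ is the code of $u_i$, give $S$ the score
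$$Z=\prod_{i=1}^kK_i(x^{k+1},x^i).$$
5. Reject if the average score $\bar Z$ satisfies $|\bar Z|>(4\delta)^{k+1}$.

Call a witness *minimal* if no proper subset of it is a witness. The *cyclic test* makes two runs and declares influence if either rejects. The first run uses all witnesses of order $j$. The second uses the minimal witnesses of whichever order $k\le j$ has the most of them. Every witness contains a minimal one, and each node lies in at most $C$ witnesses, so both families have at least $cN$ members.

### 5.1 Theoretical analysis

**THEOREM 10.** *Suppose that $N=N_j\ge C$ and $1/\ln N\le\delta\le(\ln N)^{1/3}$. Under every law in $\mathcal C_\delta$, the cyclic test declares influence with probability at most $CN^{-c}$. If*
$$C\delta^{j+1}/\ln^jN\le\alpha\le A,$$
*then under $P_\alpha$ it declares influence with probability at least $1-CN^{-c}$.*

PROOF. The main steps are Lemmas 11 and 12, which bound the expected score under the two hypotheses. We first control the random fluctuations in one run with $M\ge\sqrt N$.

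Under the null hypothesis, condition on $(W,X)$. We may assume that the laws $\mu_v$ have no atoms. To see this, fix one of them, $\mu$, and replace each $t_v$ by $\mu([0,t_v))+U_v\mu(\{t_v\})$, with independent uniform $U_v$. This implements the random tie-breaking and preserves the ratio bound. Under $P_\alpha$, condition on $W$. In both cases the isolated sets have independent time vectors, by definition or by Lemma 12.

Our choice of $L$ gives $m^{d+1}\le N^{1/18}$, and in particular $m\le N^{1/36}$. Let $\bar\mu$ be the average law of the reference times. Apply Chebyshev's inequality to their empirical distribution function at $2(m-1)$ points where the distribution function of $\bar\mu$ equals $r/m\pm N^{-1/5}$, for $0<r<m$. With probability at least $1-CmN^{-1/10}$, each empirical quantile lies between its two points. For large $N$, this implies
$$|m\bar\mu(b)-1|\le N^{-1/6}\qquad\text{for every bin }b.\tag{4}$$
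Condition also on reference times that satisfy (4). The scores are independent and bounded by $m^k\le N^{1/18}$ in absolute value. By Chebyshev's inequality again, with probability at least $1-N^{-1/18}$,
$$|\bar Z-\mathrm E\bar Z|\le N^{-1/6}.\tag{5}$$

Under the null hypothesis, $(1+\delta)^{-1}\bar\mu\le\mu_v\le(1+\delta)\bar\mu$. By (4), the density of each code with respect to the uniform distribution is within $2\delta$ of 1. Lemma 11 gives
$$|\mathrm E\bar Z|\le3^{k/2}(2\delta)^{k+1}\le\tfrac12(4\delta)^{k+1}.$$
Since $\delta\ge1/\ln N$, the run does not reject when (5) holds.

Under $P_\alpha$, let $\alpha_0$ be the constant of Lemma 12. If $\alpha\le\alpha_0$, the first run has $|\mathrm E\bar Z|\ge c\alpha L^j-CN^{-c}$. This exceeds $2(4\delta)^{j+1}$ when the constants in the hypothesis are large enough. If $\alpha>\alpha_0$, the second run has $|\mathrm E\bar Z|\ge cL^k$. This exceeds $2(4\delta)^{k+1}$ for large $N$, because $(k+1)/3<k$. In either case the run rejects when (5) holds. □

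**LEMMA 11.** *Let $x^1,\dots,x^{k+1}$ be independent codes whose densities $g_i$ with respect to the uniform distribution satisfy $|g_i-1|\le\varepsilon$. Then $|\mathrm EZ|\le3^{k/2}\varepsilon^{k+1}$.*

PROOF. Let $x$ and $y$ be independent uniform codes. For a prefix $w$, let $\bar g_i(w)$ be the average of $g_i$ over the codes that begin with $w$. With digits taken modulo 3, put
$$Y_i(x)=\mathrm E_y[K_i(x,y)g_i(y)]=\sum_{\ell\in B_i}\big(\bar g_i(x_{<\ell},x_\ell+1)-\bar g_i(x_{<\ell},x_\ell-1)\big).$$
Then $\mathrm EZ=\mathrm E_x[g_{k+1}\prod_{i\le k}Y_i]$.

The summands of $Y_i$ are martingale differences as the digits of $x$ are revealed. Any three numbers $z_0,z_1,z_2$ with mean $\bar z$ satisfy
$$\sum_a(z_{a+1}-z_{a-1})^2=3\sum_a(z_a-\bar z)^2 .$$
So each summand has three times the conditional variance of the corresponding increment of the martingale $\bar g_i(x_{\le\ell})$. It follows that
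$$\mathrm E[Y_i\mid x_{\le iL}]=0,\qquad \mathrm E[Y_i^2\mid x_{\le iL}]\le3\operatorname{Var}(g_i\mid x_{\le iL})\le3\varepsilon^2 .$$

The functions $Y_1,\dots,Y_{i-1}$ depend only on $x_{\le iL}$. Conditioning successively for $i=k,\dots,1$ gives $\mathrm E\prod_iY_i=0$ and $\mathrm E\prod_i|Y_i|\le(\sqrt3\,\varepsilon)^k$. Hence
$$|\mathrm EZ|=\Big|\mathrm E\Big[(g_{k+1}-1)\prod_iY_i\Big]\Big|\le\varepsilon(\sqrt3\,\varepsilon)^k.\qquad\square$$

### 5.2 Detecting influence

The bound of Lemma 11 does not depend on $L$. We now show that under influence the expected score grows like $L^k$.

**LEMMA 12.** *There is a constant $\alpha_0>0$ such that the following hold under $P_\alpha$.*

1. *In each run, $M\ge\sqrt N$ with probability at least $1-C/N$.*
2. *Given $W$, the time vectors of the isolated witnesses are independent and have densities.*
3. *Given $W$ and reference times satisfying (4), we have $|\mathrm E\bar Z|\ge c\alpha L^k-CN^{-c}$. This holds for $\alpha\le\alpha_0$ in the first run, and for all $\alpha\le A$ in the second.*

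PROOF. *Isolation.* Let $\lambda_-,\lambda_+$ be positive constants that bound all rates from below and above. Give each node an independent Poisson process of rate $\lambda_+$, with uniform marks in $[0,1]$. We realize $P_\alpha$ by activating a node at its first point whose mark is at most its current rate divided by $\lambda_+$.

A witness $S$ is isolated if each of its members has a point with mark at most $\lambda_-/\lambda_+$, and no other node within distance two has any point. This event has probability at least $c$. Since degrees are bounded, the family has $cN$ members whose radius-two neighborhoods are disjoint. Their events are independent, so Chebyshev's inequality proves the first claim.

*Independence.* The factor of (1) that belongs to a node $w$ involves only the times in $\{w\}\cup\partial w$. If this set meets an isolated witness $S$, it contains no active node outside $S$. The density therefore factorizes, which proves the second claim. The times of $S$ have density
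$$e^{\alpha H(t)}r(t),\qquad H=\sum_{U\subseteq S,\ |U|\ge2}\Delta_{|U|-1}I_U .$$
Here $r$ collects the integrals in (1) and the normalization, so $c\le r\le C$ and $r$ is $C$-Lipschitz. The function $H$ depends only on the order of the times.

*Reduction to uniform codes.* Moving one time by $\eta$ changes the order only on a set of the other times of measure at most $k\eta$. Each marginal density is thus $C$-Lipschitz and lies in $[c,C]$. The same holds for the density $\bar\rho$ of $\bar\mu$.

By (4), the bins whose codes begin with a given string $z$ of $L$ digits form an interval of length at most $C3^{-L}\le CN^{-c}$. Choose a point $s_z$ in it. Each of these bins has length $(1+O(N^{-c}))/(m\bar\rho(s_z))$. So, for distinct codes $x^1,\dots,x^{k+1}$ that all begin with $z$,
$$m^{k+1}\Pr[x^1,\dots,x^{k+1}]=R_z\,e^{\alpha H}+O(N^{-c}),\qquad R_z=\frac{r(s_z,\dots,s_z)}{\bar\rho(s_z)^{k+1}}\in[c,C].$$
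When $Z\ne0$, the codes are distinct and share their first $L$ digits.

Write $\mathrm E_0$ for expectation over independent uniform codes. We have $\mathrm E_0|Z|=(2L)^k$. Under $\mathrm E_0$, the conditional mean of $Ze^{\alpha H}$ does not depend on the first $L$ digits of $x^{k+1}$. Therefore
$$\mathrm EZ=\bar R\ \mathrm E_0[Ze^{\alpha H}]+O(L^kN^{-c}),\tag{6}$$
where $\bar R\in[c,C]$ is the average of the $R_z$.

*The main term.* Suppose that, for each $i\le k$, the code $x^i$ first differs from $x^{k+1}$ at position $\ell_i\in B_i$. Let $\sigma_i=1$ if $x^i>x^{k+1}$, and $\sigma_i=-1$ otherwise. All codes with index greater than $i$ agree through position $\ell_i$. So $u_i$ acts after all of $u_{i+1},\dots,u_{k+1}$ if $\sigma_i=1$, and before all of them if $\sigma_i=-1$. In particular, $\sigma$ determines $H$.

The agreement before position $\ell_i$ has probability $3^{1-\ell_i}$. The pair of digits at that position is uniform on nine values, independently for different $i$. Moreover, over digits $a,b\in\{0,1,2\}$,
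$$\sum_{a<b}\chi(b-a)=1,\qquad\sum_{a>b}\chi(b-a)=-1 .$$
For given $\ell_i$ and $\sigma_i$, the $i$th kernel thus contributes $3^{\ell_i}\,3^{1-\ell_i}\sigma_i/9=\sigma_i/3$. Summing over the $L^k$ choices of positions gives
$$\mathrm E_0[Ze^{\alpha H}]=(L/3)^k\,\langle e^{\alpha H}\rangle,\qquad\text{where }\ \langle f\rangle=\sum_{\sigma\in\{\pm1\}^k}f(\sigma)\prod_i\sigma_i.\tag{7}$$

*The main term does not vanish.* We have $\langle f\rangle=0$ whenever $f$ ignores one of the signs. The order within a set $U\subseteq S$ is determined by $|U|-1$ signs. Hence $\langle I_U\rangle=0$ for $U\ne S$.

For $I_S$, changing $\sigma_k$ changes the last member only if $\sigma_1=\dots=\sigma_{k-1}=-1$. In that case the last member is $u_k\notin F(S)$ when $\sigma_k=1$, and $u_{k+1}\in F(S)$ when $\sigma_k=-1$. Hence $\langle I_S\rangle=(-1)^k$, and
$$\langle e^{\alpha H}\rangle=(-1)^k\Delta_k\alpha+O(\alpha^2).$$
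If $S$ is minimal, then $H=h_0+\Delta_kI_S$ for a number $h_0$ with $|h_0|\le C$. We then have the exact formula
$$\langle e^{\alpha H}\rangle=(-1)^ke^{\alpha h_0}(e^{\alpha\Delta_k}-1).$$

Choose $\alpha_0$ small enough. In the stated ranges of $\alpha$, the quantity $\langle e^{\alpha H}\rangle$ has absolute value at least $c\alpha$, and its sign is that of $(-1)^k\Delta_k$ for every set in the run. Averaging (6) and (7) over the scored sets proves the third claim. □

Theorems 6 and 10 also show how much confounding a fixed $\alpha>0$ can withstand. On networks with $n^{\Omega(1)}$ witnesses, it is detectable against $\delta=(\ln n)^{1/4}$, and it is undetectable against $\delta=C\ln^Cn$.

## 6. CONCLUSIONS

The assumption of a common time distribution in [1] can be relaxed, at a cost that we have determined up to constants for bounded-degree networks with a growing number of witnesses. For any fixed $\delta>0$, the weakest detectable influence decreases at best like a power of $1/\ln n$. Symmetric ties need not prevent detection under the logarithmic response. Under the linear response, they allow a constant amount of influence to be imitated exactly.

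Several questions remain. Our constants depend on the degree bound and are poor, so the cyclic test establishes the rate but is not yet a practical procedure. What is the threshold when degrees are heavy-tailed? For fixed $\alpha$, which power of $\ln n$ gives the largest tolerable $\delta$? Finally, the confounders that imitate witness terms vary on very fine time scales. An analyst who assumes that confounding is smooth in time excludes them, and it would be useful to know how the threshold improves with the degree of smoothness.
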